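\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\comp}{\operatorname{comp}}

\begin{document}

\title{\bf Sample Reuse Combined with Deterministic Analysis:\\ Sharp Complexity Bounds for Nested Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse supplies $N$ experiments to every member of a chain of nested sets at an expected cost of at most $NL$, where $L=1+\ln(V_{\max}/V_{\min})$ measures the range of volumes. Chen, Aravena and Zhou, who proved this, also observed that deterministic analysis can lower the cost. We determine by how much in the following model. One call decides the robustness requirement exactly on a $k$-dimensional affine subspace of $\R^d$, with $1\le k<d$. The requirement is an arbitrary Borel condition, and its probability on each set must be estimated with mean square error at most $1/(4N)$.

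For fixed $d$ and large $N$, the optimal worst-case number of calls is of order $NL$ for general chains, $LN^{1-k/d}$ for convex chains, and $(N\min\{L,N^{1/(d-1)}\})^{1-k/d}$ for concentric balls. These lower bounds persist when exact robustness margins are also available. For boxes whose sides grow as positive powers of a radius, the cost is bounded in $L$ exactly when $k$ is at least the number of distinct powers. For concentric balls in dimension $d\ge\sqrt N$, without margin calls, the optimal cost is $1+\min\{N,d\}/k+N/k^2$ up to absolute constants.
\end{abstract}

\section{Introduction}

This paper continues the study of sample reuse in probabilistic robustness analysis. We first recall the problem, and then describe the question that remains about its combination with deterministic methods.

A robustness requirement $\mathbf P$ holds for some values of an uncertain parameter $q\in\R^d$ and fails for others. Given uncertainty sets $\B_1\subset\cdots\subset\B_m$, one wants the fraction of each set on which $\mathbf P$ holds. Sample reuse was developed for scaled copies of one set in \cite{CZA1,CZA2}. Chen, Aravena and Zhou \cite[Theorem~1]{CAZ} extended it to arbitrary nested sets. They showed that each set can be given $N$ independent uniform samples, while the expected total number of points is at most
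\begin{equation}\label{eq:caz}
NL,\qquad L=1+\ln\frac{V_{\max}}{V_{\min}},
\end{equation}
provided that all volumes lie in $[V_{\min},V_{\max}]$. Neither the number nor the shape of the sets enters this bound.

Section~4 of \cite{CAZ} goes on to remove a deterministically certified ball from the sets, and shows that the variance decreases. It does not say how large the benefit of deterministic analysis can be. To make this question precise we grant the analyst two idealized tools. One computes exact robustness margins. The other solves exactly any problem with only $k$ free parameters, as $D$-decomposition does for stability problems with one or two parameters \cite{GP}. We find the optimal number of uses of these tools, with the following consequences.

First, the shape of the sets now matters. For general chains, a $k$-parameter analysis is worth only about $k+1$ experiments. For convex chains the factor $N$ in \eqref{eq:caz} improves by a power, but the factor $L$ cannot be improved.

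Second, for concentric balls the whole product $NL$ is raised to the power $1-k/d$, until the dependence on $L$ stops altogether. The optimal algorithm reuses subspaces through the nominal point at all radii, and corrects their errors with a few tilted subspaces at each scale.

Third, in high dimension a $k$-parameter analysis of balls is worth far less. When $k\le N\le d$ it saves a factor of order $k$. When $kd\le N\le d^2$ it saves a factor of order $k^2$.

Sampling by lines and flats is an established practice. It appears in directional simulation \cite{Bj} and in stereology \cite{GJ}. The closest oracle model that we know is that of Ebeida et al.\ \cite{Eb}, who evaluate functions on coordinate flats and report the gains in applications. Those works study particular schemes for a single domain. Optimal bounds for the volume of a convex set in fixed dimension, from membership queries, are studied in \cite{CAG}. We know of no earlier minimax bounds for a chain of sets under the calls considered here.

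Several of our tools are borrowed. Lemma~\ref{lem:cells} is a version of Bakhvalov's average-case argument (see \cite{No}). Lemma~\ref{lem:grid} combines Kendall's variance computation for a shifted lattice \cite{Ke} with random dilation, as used in \cite{KN,Ul}. In Section~\ref{sec:high} we use the rotation argument for adaptive queries to a Gaussian matrix \cite{SER}, randomly rotated orthogonal frames \cite{GM}, and the analysis of random subspaces by spherical harmonics, as in \cite{KR}.

\section{Sharp Bounds of Complexity}

Let $f:\R^d\to\{0,1\}$ be the indicator of $\mathbf P$. It is unknown, and is only assumed to be Borel. The sets $\B_1\subset\cdots\subset\B_m$ are known bounded Borel sets of positive volume. The quantities to be estimated are
\[
P_i=\frac1{\vol(\B_i)}\int_{\B_i}f,\qquad i=1,\dots,m .
\]
Fix $1\le k\le d-1$. A \emph{$k$-flat} is an affine subspace of dimension $k$. We consider two kinds of call.
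\begin{itemize}
\item A \emph{section call} names a $k$-flat and receives the whole restriction of $f$ to it.
\item A \emph{margin call} names a function $\gamma:\R^d\to[0,\infty]$ and receives $\inf\{\gamma(q):f(q)=0\}$.
\end{itemize}
Margin calls include the deterministic margin about any center in any norm. They also include the test of whether $\mathbf P$ holds throughout a given set, and hence the certificate used in \cite{CAZ}.

Algorithms may be randomized and adaptive, and are assumed measurable. The \emph{cost} of an algorithm is the supremum over $f$ of its expected number of calls. For an integer $N\ge2$, it has \emph{accuracy $N$} if
\[
\E(\widehat P_i-P_i)^2\le\frac1{4N}\qquad\text{for all $i$ and all $f$}.
\]
This is the guarantee given by $N$ independent experiments in each set.

The \emph{complexity} of a chain is the infimum of the costs of algorithms with accuracy $N$ that use section calls. For a class $\mathcal C$ of chains and $L\ge1$, let $\comp(\mathcal C)$ be the supremum of the complexity over all chains in $\mathcal C$ with $1+\ln(\vol\B_m/\vol\B_1)\le L$. The number $m$ is unrestricted. We write $\asymp$ for equality up to constant factors.

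\begin{theorem}\label{thm:main}
Let $1\le k\le d-1$, $L\ge1$ and $N\ge N_0(d)$, where $N_0(d)$ is a suitable constant. Then
\[
\boxed{\begin{aligned}
&\text{\rm(a)}&\comp(\text{all chains})&\asymp 1+\frac{NL}{k+1},\\
&\text{\rm(b)}&\comp(\text{convex chains})&\asymp L\,N^{1-k/d},\\
&\text{\rm(c)}&\comp(\text{concentric balls})&\asymp\Big(N\min\{L,\,N^{1/(d-1)}\}\Big)^{1-k/d}.
\end{aligned}}
\]
The constants in {\rm(a)} are absolute, and those in {\rm(b)} and {\rm(c)} depend only on $d$. The upper bounds are attained by unbiased estimators whose flats are chosen before any answer is seen. The lower bounds remain valid if margin calls are also allowed.
\end{theorem}

\begin{remark}
One might expect the cost for balls to be the smaller of two simpler bounds. Treating each scale separately costs $LN^{1-k/d}$. Using only subspaces through the center costs $N^{(d-k)/(d-1)}$. Part {\rm(c)} improves on both throughout the range $1\ll L\ll N^{1/(d-1)}$.
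\end{remark}

The next result locates the change between (b) and (c) when different parameters are scaled at different rates.

\begin{theorem}\label{thm:box}
Let $a_1,\dots,a_d>0$ take exactly $g$ distinct values. Let $\mathcal C$ consist of the chains formed from the boxes $\prod_{i=1}^d[-r^{a_i},r^{a_i}]$, $r>0$.
\begin{enumerate}
\item[\rm(a)] If $k\ge g$, then $\comp(\mathcal C)\le N$ for every $L$.
\item[\rm(b)] If $k<g$ and $N\ge N_0(d)$, then $\comp(\mathcal C)\asymp LN^{1-k/d}$, with constants depending only on $d$ and the $a_i$. The lower bound remains valid if margin calls are allowed.
\end{enumerate}
\end{theorem}

The planar case already shows the three behaviors.

\begin{corollary}
Let $d=2$, $k=1$, and let $N$ be large. The worst-case complexity is of order $NL$ for general chains, $L\sqrt N$ for the rectangles $[-r,r]\times[-r^2,r^2]$, and $\sqrt{N\min\{L,N\}}$ for concentric discs.
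\end{corollary}

\subsection{Observations about the results}

The bound \eqref{eq:caz} allows sets that are disconnected or have holes. Theorem~\ref{thm:main}(a) shows that, in this generality, it is optimal up to a factor of order $k+1$ even against both deterministic tools.

The upper bounds need no regularity of the stability boundary. All the gain comes from the geometry of the uncertainty sets.

The model has limits. Every call is charged one unit, although a real section call is dearer than one experiment. This makes the lower bounds stronger, but the upper bounds count calls and not running time. The lower bounds concern absolute error and the worst requirement, so they do not exclude larger savings for special systems. Finally, the constants in Theorem~\ref{thm:main}(b),(c) depend on $d$. Section~\ref{sec:high} treats high dimension separately.

\section{Proof of Main Theorems}

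We begin with three lemmas. The first gives all the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:box}, and the other two give the algorithms. In this section $C$ and $c$ are positive constants that depend only on $d$, and on the $a_i$ where these occur. We use $\widehat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi\cdot x}dx$, and $\|\cdot\|$ denotes the $L^2$ norm of a function.

\begin{lemma}\label{lem:cells}
Consider an algorithm with accuracy $N$ that may use both kinds of call. Its cost is at least $1/2$.

Suppose further that there are $JM$ disjoint Borel sets, called cells, arranged in $J$ groups of $M$, and numbers $\alpha>0$ and $W$ with the following properties.
\begin{enumerate}
\item[\rm(i)] The cells of group $j$ lie in a member $\B_{(j)}$ of the chain, and each has volume at least $\alpha\vol(\B_{(j)})/M$.
\item[\rm(ii)] Every $k$-flat meets at most $W$ cells.
\item[\rm(iii)] $M\le\alpha^2N/2$.
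\end{enumerate}
Then the cost is at least $JM/(2\max\{W,2\})$.
\end{lemma}

\begin{proof}
Let $p_0$ be the probability that no call is made. On that event the output does not depend on $f$. The mean square errors for $f\equiv0$ and $f\equiv1$ therefore add up to at least $p_0/2$. Hence $p_0\le1/N\le1/2$, which proves the first claim.

For the second, put $f=1$ outside the cells and give the cells independent fair bits. We tell the algorithm more than it asks. On a section call, reveal the bits of all cells that the flat meets. On a margin call, order the cells by the infimum of $\gamma$ on them, and reveal their bits in this order until a zero is seen. In both cases the revealed bits determine the answer.

Given the random seed and the revealed bits, the remaining bits are independent and fair. So, conditionally on the past, each call reveals on average at most $\max\{W,2\}$ new bits. Let $U_j$ be the number of cells in group $j$ that are still unrevealed at the end. The mean square error on $\B_{(j)}$ is at least the expected conditional variance of the quantity being estimated. Thus
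\[
\frac1{4N}\ge\frac14\Big(\frac\alpha M\Big)^2\,\E U_j .
\]
By (iii), $\E U_j\le M/2$. On average at least $JM/2$ bits are therefore revealed, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $0\le\kappa<D\le d$ and $0<h\le1$. There is a random family of at most $Ch^{-(D-\kappa)}$ parallel $\kappa$-flats in $\R^D$, and a random multiple $Q(\varphi)$ of the sum of the integrals of $\varphi$ over them, with the following property. For every bounded Borel $\varphi:\R^D\to\mathbb C$ that vanishes outside $[-1,1]^D$,
\[
\E Q(\varphi)=\int\varphi,\qquad \E\Big|Q(\varphi)-\int\varphi\Big|^2\le Ch^D\|\varphi\|^2 .
\]
The family and the multiplier do not depend on $\varphi$.
\end{lemma}

\begin{proof}
Put $b=D-\kappa$. Choose independently a Haar orthogonal matrix $U$, a number $s$ uniform on $[h,2h]$, and $z$ uniform on $[0,1]^b$. Set
\[
Q(\varphi)=s^b\sum_{\nu\in\mathbb Z^b}\int_{\R^\kappa}\varphi\big(U(s(\nu+z),y)\big)\,dy .
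\]
When $\kappa=0$ the integrals are point values. At most $Ch^{-b}$ of these flats meet the cube, and the others can be dropped.

As a periodic function of $z$, $Q(\varphi)$ has Fourier coefficients $\widehat\varphi(U(\mu,0)/s)$, $\mu\in\mathbb Z^b$. Hence it is unbiased, and by Parseval's identity its variance is
\[
\sum_{\mu\ne0}\E\big|\widehat\varphi(U(\mu,0)/s)\big|^2 .
\]
The vector $U(\mu,0)/s$ has a uniform direction. Its density at $\xi$ is at most $C|\xi|^{-D}$, and vanishes unless $h|\xi|\le|\mu|\le2h|\xi|$. No $\mu\neq0$ satisfies this condition if $h|\xi|<1/2$. Otherwise at most $C(h|\xi|)^b$ do. The sum of the densities is therefore at most $Ch^b|\xi|^{-\kappa}\mathbf 1_{\{h|\xi|\ge1/2\}}\le Ch^D$. Plancherel's theorem completes the proof.
\end{proof}

Now write points of $\R^d$ as $(x,u)\in\R^{d-1}\times\R$. Apply Lemma~\ref{lem:grid} with $D=d-1$ and $\kappa=k-1$. Its flats $F$ give at most $Ch^{-(d-k)}$ \emph{vertical} $k$-flats $F\times\R$. These will be the flats that are reused at every scale. The next lemma shows that they make each additional flat as useful as $h^{-k}$ experiments.

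\begin{lemma}\label{lem:two}
Let $\varphi$ be a bounded real Borel function that vanishes outside $[-1,1]^{d-1}\times[1,2]$.
\begin{enumerate}
\item[\rm(a)] The values of $\varphi$ on the vertical flats give an unbiased estimate of $\int\varphi$ with variance at most $Ch^{d-1}\|\varphi\|^2$.
\item[\rm(b)] Together with its values on $t\ge1$ further random $k$-flats, they give an unbiased estimate with variance at most $Ch^k\|\varphi\|^2/t$.
\end{enumerate}
None of the flats depends on $\varphi$.
\end{lemma}

\begin{proof}
For (a), apply $Q$ to $x\mapsto\int\varphi(x,u)\,du$.

For (b), fix a smooth real function $K$ supported in $[-1,1]^{d-1}$, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Then
\begin{equation}\label{eq:K}
|1-\widehat K(\xi)|^2\le C|\xi|^k,\qquad |\widehat K(\xi)|^2\le C(1+|\xi|)^{-d}.
\end{equation}
Put $K_h=h^{-(d-1)}K(\cdot/h)$, and define
\[
G(x,u)=Q\big(\varphi(\cdot,u)K_h(x-\cdot)\big),\qquad \psi=\varphi-G .
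\]
The function $G$ is known once the vertical flats have been examined, and we use it as a control variate. The residual $\psi$ is bounded and vanishes outside $[-2,2]^d$.

Let $\Phi_\tau(x)=\int\varphi(x,u)e^{-2\pi i\tau u}du$. By Fubini's theorem,
\[
\widehat G(\xi,\tau)=\widehat K(h\xi)\,Q\big(x\mapsto\Phi_\tau(x)e^{-2\pi i\xi\cdot x}\big).
\]
Separating bias and variance, and using Lemma~\ref{lem:grid}, we get
\begin{equation}\label{eq:psi}
\E|\widehat\psi(\xi,\tau)|^2\le|1-\widehat K(h\xi)|^2\,|\widehat\varphi(\xi,\tau)|^2+Ch^{d-1}|\widehat K(h\xi)|^2\,\|\Phi_\tau\|^2 .
\end{equation}

To define the further flats, regroup the coordinates as $(y,w)\in\R^k\times\R^{d-k}$. Thus $u$ is the last coordinate of $w$. Let $A$ be a $(d-k)\times k$ matrix with independent entries uniform on $[-1,1]$, and let $w_0$ be uniform on $I=[-2k-2,2k+2]^{d-k}$. Take them independent of each other and of $Q$. The flat $\{(y,w_0+Ay):y\in\R^k\}$ gives the value
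\[
Z=\vol(I)\int_{\R^k}\psi(y,w_0+Ay)\,dy .
\]
The cube $I$ contains $w-Ay$ whenever $(y,w)\in[-2,2]^d$, so $\E[Z\mid Q]=\int\psi$. Our estimate is $\int G$ plus the average of $t$ conditionally independent copies of $Z$. It is unbiased given $Q$, and its variance is at most $\E Z^2/t$.

Plancherel's theorem in the variable $w_0$ gives
\[
\E Z^2=\vol(I)\int_{\R^{d-k}}\E\big|\widehat\psi(-A^{\mathsf T}\eta,\eta)\big|^2d\eta .
\]
Write $\eta=(\eta',\tau)$ and $\zeta=-A^{\mathsf T}\eta$. We apply \eqref{eq:psi} with $\xi=(\zeta,\eta')$.

For fixed $\eta\ne0$, the $k$ coordinates of $\zeta$ are independent, and each has density at most $1/(2\|\eta\|_\infty)$. So $\zeta$ has density at most $C|\eta|^{-k}$. Also $|\xi|\le C|\eta|$. By \eqref{eq:K}, the first term of \eqref{eq:psi} contributes at most
\[
C\iint|\eta|^{-k}(h|\eta|)^k|\widehat\varphi(\zeta,\eta)|^2\,d\zeta\,d\eta=Ch^k\|\varphi\|^2 .
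\]
Since $|\xi|\ge|\eta'|$, the second term contributes at most
\[
Ch^{d-1}\int_{\R^{d-1-k}}(1+h|\eta'|)^{-d}d\eta'\int_\R\|\Phi_\tau\|^2d\tau\le Ch^k\|\varphi\|^2 .
\]
When $k=d-1$ there is no variable $\eta'$, and the first integral is read as $1$.
\end{proof}

We can now prove the theorems, starting with general chains.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The points used by sample reuse do not depend on the outcomes of the experiments, and their expected number is at most $NL$ by \eqref{eq:caz}. Any $k+1$ points lie on a $k$-flat. So $1+NL/(k+1)$ calls suffice on average.

For the lower bound let $N\ge8$, $J=\lfloor L\rfloor$ and $M=\lfloor N/8\rfloor$. Choose $JM$ points on the curve $(s,s^2,\dots,s^d)$. Any $k+2$ of them are affinely independent. By continuity, all sufficiently small balls about these points are disjoint, and a $k$-flat meets at most $k+1$ of them.

Take such balls as cells. For a small $v>0$, give them volume $v$ in group $1$ and $2^{j-2}v$ in group $j\ge2$. Let $\B_j$ be the union of the first $j$ groups. Then $\vol\B_j=2^{j-1}Mv$, so $\vol\B_J/\vol\B_1\le e^{L-1}$. Lemma~\ref{lem:cells} applies with $\alpha=1/2$ and $W=k+1$. The cost is at least $\max\{1/2,\,NL/(64(k+1))\}$.
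\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:box}]
\emph{Upper bounds.} Divide a convex chain into at most $L$ parts according to the value of $\lfloor\ln(\vol\B_i/\vol\B_1)\rfloor$. By John's theorem, an affine map takes the largest set of a part to a subset of $[-1,1]^d$ of volume at least $c$. All sets of that part then have volume at least $c/e$.

Apply Lemma~\ref{lem:grid} with $D=d$, $\kappa=k$, $h=cN^{-1/d}$ and $\varphi=f\mathbf 1_{\B_i}$. The same $CN^{1-k/d}$ flats serve every set of the part, with accuracy $N$ if $c$ is small. This proves the upper bounds in Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:box}(b).

For Theorem~\ref{thm:box}(a), draw $N$ independent uniform points $q$ from $[-1,1]^d$. For each $r$, the points $(r^{a_1}q_1,\dots,r^{a_d}q_d)$ are independent and uniform in the box of radius $r$. As $r$ varies, each of them stays in a subspace of dimension at most $g$. If $k\ge g$, one call per point suffices.

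\emph{Lower bounds.} Let $k<g$. Choose $k+1$ coordinates with distinct exponents $b_1<\cdots<b_{k+1}$, and put $b_0=0$ and $\beta=\min_l(b_{l+1}-b_l)$. Fix $R>1$ with $R^\beta>2^{k+1}(k+2)!$. Use the radii $R^j$ for $0\le j<J$, where
\[
J=1+\Big\lfloor\frac{L-1}{(\sum_ia_i)\ln R}\Big\rfloor\ge cL .
\]
The corner boxes $\Gamma_j=\prod_i[R^{ja_i}/2,\,R^{ja_i}]$ are disjoint. Each occupies the fraction $4^{-d}$ of the box of radius $R^j$.

We claim that a $k$-flat meets at most $k+1$ of them. Take points in $\Gamma_{j_0},\dots,\Gamma_{j_{k+1}}$, where $j_0<\cdots<j_{k+1}$. Form the square matrix consisting of a row of ones and the chosen coordinates of these points. Its entries are $\theta_{il}R^{b_ij_l}$ with $\theta_{il}\in[1/2,1]$.

Let $\Sigma=\sum_lb_lj_l$. In the expansion of the determinant, the diagonal term is at least $2^{-k-1}R^\Sigma$. Every other term has modulus at most $R^{\Sigma-\beta}$, because undoing an inversion of a permutation raises the exponent by at least $\beta$. By the choice of $R$ the determinant is nonzero. The points are thus affinely independent, which proves the claim.

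Put $\alpha=4^{-d}$ and $T=\lfloor(\alpha^2N/2)^{1/d}\rfloor$, which is positive for $N\ge N_0(d)$. Divide each $\Gamma_j$ into $M=T^d$ congruent cells. After rescaling $\Gamma_j$ to a unit cube, its intersection with a $k$-flat is covered by $CT^k$ balls of radius $1/T$. Hence a flat meets at most $CT^k$ cells in all. Lemma~\ref{lem:cells} gives a cost of at least $cJT^{d-k}\ge cLN^{1-k/d}$.

This proves Theorem~\ref{thm:box}(b). The choice $a_i=i$ gives the lower bound in Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $S_r$ be the ball of radius $r$ about the origin. Both bounds use the projective map
\[
\pi(q)=(x,u)=\Big(\frac{q_1}{q_d},\dots,\frac{q_{d-1}}{q_d},\frac1{q_d}\Big),\qquad q_d>0 .
\]
It is its own inverse and takes $k$-flats to $k$-flats within the half-space. Moreover $dq=u^{-d-1}dx\,du$. For $j\ge1$, the region
\[
\Omega_j=\{q:\ 2^{j-1}<q_d\le2^j,\ |q_i|\le q_d\text{ for all }i\}
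\]
is mapped onto $[-1,1]^{d-1}\times[2^{-j},2^{-j+1})$.

\emph{Upper bound.} Scale the smallest radius to $1$. Up to null sets, $\R^d$ is partitioned into $[-1,1]^d$, the regions $\Omega_j$, and their copies in the other $2d-1$ coordinate cones. We treat each cone in the same way. The region $\Omega_j$ meets $S_r$ only if $2^{j-1}<r$, so at most $CL$ values of $j$ matter.

On $\Omega_j$ use the coordinates $\pi(2^{-j}q)$. Then
\[
\int_{\Omega_j\cap S_r}f=2^{jd}\int\varphi_{j,r},
\]
where $0\le\varphi_{j,r}\le1$ and $\varphi_{j,r}$ vanishes outside $[-1,1]^{d-1}\times[1,2]$. A section call gives the values of $\varphi_{j,r}$ on any prescribed $k$-flat, for all $r$. Furthermore, for \emph{every} $j$, the vertical flat $F\times\R$ corresponds to the same subspace, namely the linear span of $F\times\{1\}$. The vertical flats are therefore paid for only once.

Suppose that each $\int\varphi_{j,r}$, and the integral of $f\mathbf 1_{S_r}$ over the central cube, is estimated without bias and with variance at most $\sigma^2$. By Minkowski's inequality, the sum that estimates $\int_{S_r}f$ has root mean square error at most
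\[
\sigma\Big(1+2d\sum_{j\ge1:\ 2^{j-1}<r}2^{jd}\Big)\le C\sigma r^d .
\]
So it suffices to achieve $\sigma^2\le c/N$. For the central cube, Lemma~\ref{lem:grid} does this with $CN^{1-k/d}$ calls.

If $L\ge N^{1/(d-1)}$, use Lemma~\ref{lem:two}(a) with $h=cN^{-1/(d-1)}$. It takes $CN^{(d-k)/(d-1)}$ calls, as required.

If $L<N^{1/(d-1)}$, use Lemma~\ref{lem:two}(b) with
\[
h=c(NL)^{-1/d},\qquad t=\lceil h^{-(d-k)}/L\rceil ,
\]
taking $t$ further flats for each $j$. The variance is at most $Ch^k/t\le CLh^d$, which is small enough if $c$ is small. The number of calls is at most $C(h^{-(d-k)}+L)$. In this case $L\le(NL)^{1/d}\le(NL)^{1-k/d}$, so the total is at most $C(NL)^{1-k/d}$.

\emph{Lower bound.} Let $J,T\ge1$ be integers, and use the radii $r_j=\sqrt d\,2^j$ for $1\le j\le J$. Then $\Omega_j\subset S_{r_j}$. Divide $[-1,1]^{d-1}$ into $(JT)^{d-1}$ equal cubes. Divide each interval $[2^{-j},2^{-j+1})$ into $T$ equal intervals, called layers. The cells are the images under $\pi$ of the products of a cube and a layer. Each $\Omega_j$ is thus divided into $M=J^{d-1}T^d$ cells. The Jacobian varies by a bounded factor on $\Omega_j$, so condition (i) of Lemma~\ref{lem:cells} holds with some $\alpha=\alpha(d)>0$.

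We count the cells met by a $k$-flat $H$, working in the coordinates $(x,u)$. If $u$ is constant on $H$, then $H$ meets at most one layer and at most $C(JT)^k$ cells. Otherwise
\[
H=\{(x_0+ub+v,\ u):\ v\in V,\ u\in\R\},
\]
where $\dim V=k-1$ and $x_0,b\in\R^{d-1}$ are orthogonal to $V$. Points of $H$ above the cube $[-1,1]^{d-1}$ satisfy $|v|\le\sqrt d$ and $|x_0+ub|\le\sqrt d$.

Subject to the last condition, $x_0+ub$ moves along a segment of length at most $2\sqrt d$. Let $\ell_i$ be the distance it travels while $u$ is in the $i$th layer, so that $\sum_i\ell_i\le2\sqrt d$. In that layer, $H$ meets at most $C(JT)^{k-1}(1+JT\ell_i)$ cells. Summing over the $JT$ layers gives $W\le C(JT)^k$.

There are $JM=(JT)^d$ cells. Provided that $M\le N':=\alpha^2N/2$, Lemma~\ref{lem:cells} bounds the cost below by $c(JT)^{d-k}$. For $N\ge N_0(d)$ we have $N'\ge1$, and we choose
\[
J=\min\Big\{1+\Big\lfloor\frac{L-1}{d\ln2}\Big\rfloor,\ \big\lfloor N'^{\,1/(d-1)}\big\rfloor\Big\},\qquad
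T=\big\lfloor(N'/J^{d-1})^{1/d}\big\rfloor\ge1 .
\]
The ratio of volumes is at most $e^{L-1}$, and $M\le N'$. Finally, $JT\ge(N'J)^{1/d}/2$ and $J\ge c\min\{L,N^{1/(d-1)}\}$. This gives the stated lower bound.
\end{proof}

\section{Uncertainty of High Dimension}\label{sec:high}

Randomized algorithms are most needed when there are many uncertain parameters. In this section all constants are absolute, and only section calls are allowed. The hard requirements are now single polynomial inequalities $F(q)\ge0$. Such an inequality expresses, for example, Lyapunov stability of the scalar system $\dot x=-F(q)x$.

\begin{theorem}\label{thm:high}
Let $1\le k\le d-1$ and $N\ge2$. Let $n$ be the complexity of any chain of balls centered at the origin.
\begin{enumerate}
\item[\rm(a)] If $p\ge1$ and $d(d+2)\cdots(d+2p-2)\ge(2p-1)!!\,N$, then
\[
n\ge\frac{N}{512\binom{k+p}{p}} .
\]
This holds even if the requirement is known to be the nonnegativity of a homogeneous polynomial of degree $2p$.
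\item[\rm(b)] In every dimension, $n\le\min\{\lceil N/k\rceil,\ 2d/k+56N/k^2\}$.
\item[\rm(c)] If $d\ge\sqrt N$, then
\[
\boxed{\,n\asymp1+\frac{\min\{N,d\}}k+\frac N{k^2}\,}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $N<256$, use the bound $1/2$ from Lemma~\ref{lem:cells}. Its two requirements may be replaced by $|q|^{2p}\ge0$ and $-|q|^{2p}\ge0$. So assume $N\ge256$.

Let $X$ be a random symmetric matrix on $(\R^d)^{\otimes p}$ from the Gaussian orthogonal ensemble (GOE). Its entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ off it. Put
\[
A=\theta I+X,\qquad F(q)=\langle q^{\otimes p},Aq^{\otimes p}\rangle,\qquad f=\mathbf 1_{\{F\ge0\}} .
\]
We compare $\theta=0$ with $\theta=\theta_1:=16/\sqrt N\le1$. By homogeneity, all the $P_i$ have a common value $P$.

For unit vectors $\omega,\omega'$, the variables $F(\omega)$ and $F(\omega')$ are jointly normal, with mean $\theta$, variance $2$ and correlation $\rho=(\omega\cdot\omega')^{2p}$. Hence $\E_\theta P=\Phi(\theta/\sqrt2)$, where $\Phi$ is the standard normal distribution function. The two means differ by $\Delta\ge\theta_1/4$.

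Expansion in Hermite polynomials shows that the covariance of $f(\omega)$ and $f(\omega')$ is at most $\rho\Var f(\omega)\le\rho/4$. Averaging over independent uniform $\omega,\omega'$ gives
\[
\Var_\theta P\le\frac14\cdot\frac{(2p-1)!!}{d(d+2)\cdots(d+2p-2)}\le\frac1{4N}.
\]
An algorithm with accuracy $N$ therefore satisfies $\E_\theta(\widehat P-\E_\theta P)^2\le1/N$. Deciding for the nearer mean errs with probability at most $4/(N\Delta^2)\le1/4$ under each hypothesis. The two laws of the output are thus at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

We next bound the information in the calls. A $k$-flat lies in a linear subspace of dimension at most $k+1$. So the tensors $q^{\otimes p}$, for $q$ on the flat, span a space of dimension at most $R=\binom{k+p}p$. Maintain an orthonormal list of vectors, and at each call extend it by at most $R$ vectors so that its span contains these tensors. Reveal $Av$ for each new vector $v$. This determines the answer to the call.

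We claim that, given the past, the compression of $A$ to the orthogonal complement of the list is $\theta I$ plus a GOE matrix. This follows by induction. The next vector $v$ is determined by the past, and by orthogonal invariance it may be taken as the first basis vector of the complement. The first column of a GOE matrix is independent of the remaining block.

The components of $Av$ along earlier vectors are already known, by symmetry. Its component along $v$ is normal with mean $\theta$ and variance $2$. Its other components are independent standard normal variables under both hypotheses. Each new vector therefore contributes $\theta_1^2/4=64/N$ to the relative entropy. By the chain rule and data processing, the cost $n'$ of the algorithm satisfies $64Rn'/N\ge1/2$. This proves (a).

(b) Draw $N$ independent uniform points $q$ from $S_1$, and estimate the fraction for $S_r$ by the average of $f(rq)$. Any $k$ of the points lie in a $k$-dimensional subspace, so $\lceil N/k\rceil$ calls suffice for all radii.

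For the other bound, fix $r$ and define on the unit sphere
\[
\phi(\omega)=d\int_0^1f(rs\omega)s^{d-1}ds\in[0,1].
\]
Its mean is the fraction to be estimated. Split $\R^d$ into $\nu=\lceil d/k\rceil$ orthogonal subspaces of dimensions $1\le k_i\le k$. Let $\mu$ be the mixture of the uniform distributions on their unit spheres, with weights $k_i/d$. For a Haar orthogonal matrix $U$, the variable
\[
Y=\int\phi(U\omega)\,d\mu(\omega)
\]
is unbiased. It is determined, for every $r$, by the same $\nu$ calls.

Let $\phi_\ell$ be the component of $\phi$ in the spherical harmonics of degree $\ell$. Let $G_\ell$ be the corresponding Gegenbauer polynomial, normalized by $G_\ell(1)=1$. With norms taken for the uniform probability measure, Schur orthogonality and the addition theorem give
\[
\Var Y=\sum_{\ell\ge1}\lambda_\ell\|\phi_\ell\|^2,\qquad
\lambda_\ell=\iint G_\ell(\omega\cdot\omega')\,d\mu(\omega)\,d\mu(\omega').
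\]
By symmetry, $\lambda_\ell=0$ for odd $\ell$. Also $\lambda_2=0$, because $G_2(s)=(ds^2-1)/(d-1)$ and the $\mu\times\mu$ mean of $(\omega\cdot\omega')^2$ is $\sum_ik_i/d^2=1/d$.

For $\ell\ge4$ use Laplace's formula $G_\ell(s)=\E(s+i\sqrt{1-s^2}\,Z)^\ell$, where $Z$ is one coordinate of a uniform unit vector in $\R^{d-1}$. The complex number in parentheses has modulus at most $1$, so
\[
|G_\ell(s)|\le\E(s^2+Z^2)^2\le2s^4+\frac6{d^2-1}.
\]
It follows that
\[
\lambda_\ell\le2\sum_i\frac{k_i^2}{d^2}\cdot\frac3{k_i(k_i+2)}+\frac6{d^2-1}\le\frac{14\nu}{d^2}.
\]
Since $\Var\phi\le1/4$, the average of $\lceil14N\nu/d^2\rceil$ independent copies of $Y$ has accuracy $N$. As $\nu\le2d/k$, the number of calls is at most $2d/k+56N/k^2$.

(c) The upper bound follows from (b). For the lower bound, note that accuracy $N$ implies every smaller accuracy. Apply (a) with $p=1$ and accuracy $\min\{N,d\}$. If $N\ge6$, apply it also with $p=2$ and accuracy $\lfloor N/3\rfloor$, which is allowed because $d(d+2)\ge N$. Together with $n\ge1/2$, these bounds give the three terms.
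\end{proof}

\section{Conclusions}

With point experiments, the sample reuse bound $NL$ needs nothing but nested sets. Once exact $k$-parameter analysis is available, the best possible bound depends on their geometry. We have found its order in fixed dimension for general chains, convex chains and concentric balls. We have also found it, with absolute constants, for concentric balls in dimension at least $\sqrt N$.

Two cases are not settled here. For the boxes of Theorem~\ref{thm:box} with $2\le g\le k$, we show that the cost is bounded in $L$ but do not give its exact order. For balls whose dimension grows but stays below $\sqrt N$, we do not have matching bounds for general $k$.

\end{document}
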